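\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathcal{Z}_T}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}

\title{Where and How Often a Load-Hoisting Gantry Crane Pauses\\ in Time-Optimal Operation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines where and how often the cart stops during a time-optimal maneuver of the linear crane model of Mountain and Singh, in which the cart velocity is bounded and nonnegative and the cable length changes at a constant rate over the whole maneuver. For all displacements and all unequal end lengths, the minimum principle is shown to have exactly one solution, even though the dynamics depend on the maneuver time. The pauses occupy consecutive swings from the short-cable end, and the cart never waits at the long-cable end. For fixed end lengths and large displacement $x_f$, the number of pauses is of order $x_f^{1/3}$ and is found up to a bounded error. The profile which begins with a stationary cart recurs in infinitely many displacement windows, whose positions and widths are given asymptotically. When the maneuver is desensitized to the initial cable length, lifting and lowering behave differently in this limit. Lifting requires of order $x_f^{1/3}$ pauses, located at the two ends. Lowering requires of order $x_f^{1/2}$ pauses, almost all near one intermediate cable length. The limiting time penalty is obtained in each case.
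\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A crane whose cart cannot reverse cancels the sway of its payload by pausing. Each pause costs time and puts the drive through a stop and a restart. The number and location of the pauses therefore matter to the operator. They also matter to the designer, who must fix the structure of a bang-off-bang profile before optimizing its switch times.

The problem has been studied extensively for a cable of fixed length. Chernousko~\cite{chernousko} treated the fastest translation of a pendulum whose support has bounded velocity. Stefanatos and Li~\cite{stefanatos} gave a complete solution for a harmonic trap with a symmetric velocity bound, where the number of switches grows linearly with the distance. Stein and Singh~\cite{stein} described the birth and collapse of switches for a nonnegative cart velocity, including damped and robust designs. Hegerfeldt~\cite{hegerfeldt} and Keppler~\cite{keppler} solved related problems with bounded acceleration or force. For general time-invariant systems with dominant oscillatory modes, Dalin et al.~\cite{dalin} derived lower bounds, linear in the horizon, on the number of zeros of a fixed switching function.

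Less is known when the cable length varies. Auernig and Troger~\cite{auernig} computed time-optimal profiles for a crane with constant hoisting speed. Ternovski et al.~\cite{ternovski} counted switches for a pendulum with a fixed pivot whose length is the control. The closest work is that of Mountain and Singh~\cite{ms}, who synchronize a constant-rate hoist with a velocity-controlled cart and express the switching function in Bessel functions. They find numerically that the number of switches runs through $2,3,4,2,3,4,6$ as the displacement grows, and that the optimal cart sometimes waits before it moves. They also design profiles which are insensitive to the initial cable length. Their results rest on necessary conditions and on computations over a finite range of displacements.

This paper asks what law governs these pauses. The first step is to know that a computed extremal is the optimum. The usual argument, that a fast maneuver can be prolonged by resting at the target, is not available, because a longer maneuver changes the hoisting rate. We prove from Nicholson's formula that the reachable distance nevertheless increases with the maneuver time, which makes the extremal unique. We then determine the structure of long maneuvers for fixed, unequal end lengths, as summarized in Table~\ref{tab:summary}. To our knowledge, neither the uniqueness nor these laws have been established before.

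\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Design & Order of the number of pauses & Location\\
\midrule
Nominal, lifting or lowering & $x_f^{1/3}$ & short-cable end\\
Robust, lifting & $x_f^{1/3}$ & both ends\\
Robust, lowering & $x_f^{1/2}$ & almost all near one intermediate length\\
\bottomrule
\end{tabular}
\caption{Pauses of the Time-Optimal Profile as $x_f\to\infty$}\label{tab:summary}
\end{table}

Two tools are classical: the duality between linear optimal control and moment problems, and the description of an impulsive limit by the contact points of a dual function. Both can be found in Neustadt~\cite{neustadt}, and the second is Lawden's primer vector theory~\cite{lawden}. Agrachev and Kazandjian~\cite{agrachev} study a similar long-horizon limit for an oscillator of fixed frequency with an $L^1$ cost.

Section~\ref{sec:model} reduces the terminal conditions to moment constraints. Section~\ref{sec:topt} proves the results which hold for every displacement. Section~\ref{sec:switch} counts the pauses and locates the waiting windows, and Section~\ref{sec:robust} treats the robust design. Section~\ref{sec:exp} compares the formulas with the experiments of~\cite{ms}.

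\section{System Model}\label{sec:model}

All results concern the linear model of~\cite{ms},
\begin{equation}\label{eq:model}
\dot x_1=x_2,\qquad \dot x_2=\frac{g}{L}(x_3-x_1),\qquad \dot x_3=U_m u,\qquad L(t)=L_0+(L_f-L_0)\frac{t}{t_f},
\end{equation}
where $x_1$ and $x_3$ are the payload and cart positions, $u$ is measurable with $0\le u\le1$, and $L_0\ne L_f$ are positive. The load is lowered if $L_f>L_0$ and lifted otherwise. The \emph{nominal} problem is to steer the origin to $(x_f,0,x_f)$, with $x_f>0$, in the least time $t_f$. The \emph{robust} problem also requires $\partial x_1(t_f)/\partial L_0=\partial x_2(t_f)/\partial L_0=0$, with $u$, $t_f$ and $L_f$ held fixed.

A \emph{pause} is a maximal interval of positive length on which the cart is at rest. A \emph{wait} is a pause which touches an end of the maneuver. A bang-off-bang profile with $N$ pauses has between $2N-2$ and $2N$ switches.

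Let $L_s=\min(L_0,L_f)$ and define
\[
\omega=\sqrt{g/L_s},\qquad \rho=\bigl(\max(L_0,L_f)/L_s\bigr)^{1/4}>1,\qquad T=\omega t_f,\qquad X=\omega x_f/U_m .
\]
Let $\tau\in[0,T]$ be time in units of $1/\omega$, measured from the short-cable end, so that it runs backward during lifting. Put
\begin{equation}
r=\sqrt{L/L_s}\in[1,\rho^2],\qquad \alpha=\frac{2T}{\rho^4-1},\qquad \beta=\rho^2\alpha,\qquad \theta=\alpha r,\qquad \phi=\beta-\alpha=\frac{2T}{\rho^2+1}.
\end{equation}
Then $d\tau=r\,d\theta$, and $\phi=\int_0^{t_f}\sqrt{g/L}\,dt$ is the total swing phase. The initial and terminal values of $r$ are denoted by $r_0$ and $r_f$. Throughout, $\rho$ is fixed and implied constants may depend on it.

If $\frac{d}{dt}(L\dot z)+gz=0$, then Eq.~\eqref{eq:model} gives
\[
\frac{d}{dt}\Bigl[z\,(x_3-x_1)-\frac{L}{g}\dot z\,x_2\Bigr]=U_m\,uz .
\]
In the variable $\theta$, the equation for $z$ is Bessel's equation $(\theta z')'+\theta z=0$. Write $H_\nu=J_\nu+iY_\nu$. The terminal value of $(x_3-x_1,x_2)$ is thus related to $I=\int_0^{t_f}uH_0(\theta)\,dt$ by an invertible real-linear map, which depends smoothly on $L_0$. The nominal problem requires $I=0$, and the robust problem requires $I=\partial I/\partial L_0=0$. Since $\theta=2t_f\sqrt{gL}/|L_f-L_0|$,
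\[
\frac{\partial\theta}{\partial L_0}=\frac{\alpha}{2(L_f-L_0)}\Bigl(r+\frac{r_f^2}{r}\Bigr).
\]
Accordingly, set $\Lambda=(r_0-r_f)^2/r_0$ and
\begin{equation}\label{eq:basis}
\eta(r)=\frac{(r-r_f)^2}{\Lambda r},\qquad
h_0=\frac{H_0(\theta)}{H_0(\alpha)},\qquad
h_1=\frac1\Lambda\Bigl[\Bigl(r+\frac{r_f^2}{r}\Bigr)\frac{iH_1(\theta)}{H_0(\alpha)}-2r_fh_0\Bigr].
\end{equation}
The function $\eta$ is monotone on $[1,\rho^2]$, with $\eta(r_0)=1$ and $\eta(r_f)=0$. Let $\Z$ be the space of functions $z=\Re(c_0h_0+c_1h_1)$ with $c=(c_0,c_1)\in\mathbb C^2$, where $c_1=0$ in the nominal problem. In both problems the terminal conditions become
\begin{equation}\label{eq:moments}
\int_0^T uz\,d\tau=0\quad\text{for all } z\in\Z,
\end{equation}
together with $\int_0^Tu\,d\tau=X$. For $c\neq0$, the function $z$ is analytic in $r>0$ and changes sign infinitely often as $r\to\infty$. It therefore takes each value only finitely many times during the maneuver.

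Hankel's expansions, which may be differentiated~\cite[Ch.~VII]{watson}, give
\begin{equation}\label{eq:envelope}
z=\Re\bigl(b(r)e^{i\alpha(r-1)}\bigr),\qquad b(r)=\frac{c_0+c_1\eta(r)}{\sqrt r}+O(|c|/\alpha)\quad\text{in } C^2[1,\rho^2],
\end{equation}
where $b=(c_0h_0+c_1h_1)e^{-i\alpha(r-1)}$. Two integrations by parts then yield
\begin{equation}\label{eq:m}
m_0:=\int_0^Th_0\,d\tau=i-i\rho e^{i\phi}+O(1/\alpha),\qquad
m_1:=\int_0^Th_1\,d\tau=i\eta(1)-i\rho e^{i\phi}\eta(\rho^2)+O(1/\alpha).
\end{equation}

\section{Time-Optimal Control}\label{sec:topt}

Let $D(T)$ be the largest value of $\int_0^Tu\,d\tau$ among controls satisfying Eq.~\eqref{eq:moments}, and let $P=T-D(T)$ be the time penalty relative to rigid-body motion. Because a control can be scaled down, the displacement $X$ is attainable in time exactly $T$ if and only if $X\le D(T)$. The following two lemmas hold for both problems.

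\begin{lemma}\label{lem:dual}
The function $D$ is continuous, and $D(T)>0$ if and only if every nonzero $z\in\Z$ takes a negative value on $[0,T]$. In that case
\begin{equation}\label{eq:dual}
D(T)=\min_{z\in\Z}\int_0^T(1-z)_+\,d\tau ,
\end{equation}
and the only maximizing control, up to null sets, is $u_T=\mathbf 1_{\{z<1\}}$, where $z$ is any minimizer.
\end{lemma}

\begin{proof}
If $u$ satisfies Eq.~\eqref{eq:moments}, then for every $z\in\Z$
\begin{equation}\label{eq:weak}
\int u\,d\tau=\int u(1-z)\,d\tau\le\int(1-z)_+\,d\tau,
\end{equation}
with equality exactly when $u=\mathbf 1_{\{z<1\}}$ almost everywhere. If some nonzero $z$ is nonnegative, Eq.~\eqref{eq:moments} forces $u=0$. Otherwise the last integral is a positive and coercive function of $z$. It is differentiable because $\{z=1\}$ is a null set. The vanishing of its gradient at a minimizer says that $\mathbf 1_{\{z<1\}}$ satisfies Eq.~\eqref{eq:moments}. This proves Eq.~\eqref{eq:dual} and the uniqueness of $u_T$.

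For continuity, use $r$ as the variable of integration, so that the interval is fixed. Weak-$*$ compactness shows that $D$ is upper semicontinuous, hence continuous where it vanishes. Near a time with $D(T)>0$ the coercivity is uniform, and continuity follows from Eq.~\eqref{eq:dual}.
\end{proof}

\begin{lemma}\label{lem:bounded}
As $T\to\infty$, $P=O(1)$. For the minimizers in Eq.~\eqref{eq:dual}, $c$ is bounded and $R:=\max|b|\le1+o(1)$.
\end{lemma}

\begin{proof}
For large $\alpha$ and any $c\ne0$, Eq.~\eqref{eq:envelope} gives $R\asymp|c|$ and $|b'|=O(R)$. Fix $\varepsilon\in(0,1)$. On an $r$-interval of length bounded below, $b$ is within $\varepsilon R/2$ of a constant of modulus $R$. Hence, for large $\alpha$, $z\ge(1-\varepsilon)R$ on a set of $\tau$-measure at least $C_\varepsilon\alpha$, with $C_\varepsilon>0$. Applying this to $-z$ shows that $D(T)>0$. For a minimizer, Eqs.~\eqref{eq:m} and~\eqref{eq:dual} give
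\[
0\le P=\int z\,d\tau-\int(z-1)_+\,d\tau\le CR-C_\varepsilon\alpha\bigl((1-\varepsilon)R-1\bigr)_+ .
\]
Therefore $\limsup R\le1/(1-\varepsilon)$ for every $\varepsilon$, and $P\le CR$.
\end{proof}

Since $D$ is continuous and unbounded and $D(T)\le T$, the minimum time for a displacement $X$ exists and is the first root of $D(T)=X$. The time-optimal control is the corresponding $u_T$.

The rest of this section and the next concern the nominal problem. Write $H_0=Me^{i\vartheta}$, where $\vartheta'=2/(\pi\theta M^2)$, and introduce the swing phase $s=\vartheta(\theta)-\vartheta(\alpha)\in[0,S]$. Then
\begin{equation}\label{eq:polar}
h_0=a(s)e^{is},\qquad z=R\,a(s)\cos(s-\gamma),\qquad a=M(\theta)/M(\alpha),\qquad \gamma\in[-\pi,\pi).
\end{equation}
The following consequences of Nicholson's formula, valid for all $\theta>0$, are derived in \ref{app:A}:
\begin{equation}\label{eq:nich}
(M^2)'<0,\qquad (\theta M^2)'>0,\qquad \theta(M^2)'\ \text{increases},\qquad 2M^2+\tfrac32\theta(M^2)'\ \text{decreases}.
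\end{equation}

The costates of Eq.~\eqref{eq:model} are $\lambda=(-z,\,-L\dot z/g,\,z+C_3)$, with $z\in\Z$ and $C_3$ constant. We call $(t_f,u)$ an \emph{extremal} if it meets the boundary conditions and $u=\mathbf 1_{\{\lambda_3<0\}}$ for some nonzero costate. No transversality condition is imposed.

\begin{theorem}\label{thm:exact}
For the nominal problem and all $L_0\neq L_f$, the following hold.
\begin{enumerate}
\item[(i)] There is $T_0>0$ such that $D=0$ on $(0,T_0]$, while $D$ is continuously differentiable with $D'>0$ on $(T_0,\infty)$. The minimum time is thus a continuously differentiable, strictly increasing function of $x_f>0$.
\item[(ii)] For each $x_f>0$ there is exactly one extremal, and it is time-optimal.
\item[(iii)] The optimal cart pauses at least once in the interior of the maneuver and never waits at the long-cable end. It pauses at most once in each interval on which $\cos(s-\gamma)>0$. If it is paused at phase $s\ge2\pi$, it is also paused at phase $s-2\pi$.
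\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dual} and Eq.~\eqref{eq:polar}, $D(T)>0$ exactly when $S>\pi$. Now
\[
\alpha\frac{dS}{d\alpha}=\frac2\pi\bigl(M^{-2}(\beta)-M^{-2}(\alpha)\bigr)>0,
\]
and $S$ runs from $0$ to $\infty$. This defines $T_0$. Let $T>T_0$, let $z$ be a minimizer, and put $\sigma=(1-z)_+$ and $E=\{\theta\in[\alpha,\beta]:z<1\}$.

We first show that $z$ is unique. If $E$ were a single interval $[\theta_1,\theta_2]$, up to finitely many points, then $0=\int_E\theta H_0\,d\theta=[\theta H_1]_{\theta_1}^{\theta_2}$. This is impossible, because $(\theta^2|H_1|^2)'=-\theta^2(M^2)'>0$. So there is an interior pause. Any other minimizer $\tilde z$ agrees with $z$ at its two ends, where both equal $1$. On the pause $z\geq1$ and $(\tilde z/z)'=\mathrm{const}/(\theta z^2)$, so $\tilde z=z$.

Equation~\eqref{eq:dual} reads $\alpha D=\min\int_\alpha^{\rho^2\alpha}\theta(1-z)_+\,d\theta$, where $z$ ranges over the span of $J_0(\theta)$ and $Y_0(\theta)$. The minimizer is unique and locally bounded in $\alpha$, hence continuous. By the envelope theorem, $D$ is continuously differentiable and
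\begin{equation}\label{eq:derivative}
\alpha^2\frac{dD}{d\alpha}=\bigl[\theta^2\sigma\bigr]_\alpha^\beta-\alpha D,\qquad\text{where}\quad
\alpha D=\int_\alpha^\beta\theta\sigma\,d\theta=\int_E\theta\,d\theta .
\end{equation}

To bound the boundary term, let $Q=M^2(\theta)/M^2(\beta)$ and
\[
w=\theta\bigl(Qz'-\tfrac12Q'z\bigr)=\frac1{M^2(\beta)}\sum_{f\in\{J_0,Y_0\}}f\cdot\theta(fz'-f'z).
\]
The Wronskians $\theta(fz'-f'z)$ are constant, so $w\in\Z$ and $\int_E\theta w\,d\theta=0$. On $E$ we have $z=1-\sigma$, and off $E$ we have $\sigma=\sigma'=0$ almost everywhere. Integration by parts therefore gives
\begin{equation}\label{eq:identity}
\bigl[\theta^2Q\sigma\bigr]_\alpha^\beta=\int_\alpha^\beta\bigl(2Q+\tfrac32\theta Q'\bigr)\,\theta\sigma\,d\theta+\int_E\bigl(-\tfrac12\theta Q'\bigr)\,\theta\,d\theta .
\end{equation}
By Eq.~\eqref{eq:nich}, both expressions in parentheses are smallest at $\theta=\beta$. With $p=\beta Q'(\beta)$, the right side is thus at least $(2+p)\alpha D$. Also $Q(\beta)=1<Q(\alpha)$, and $1+p=(\theta Q)'(\beta)>0$. Consequently
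\begin{equation}\label{eq:key}
\bigl[\theta^2\sigma\bigr]_\alpha^\beta\ge\bigl[\theta^2Q\sigma\bigr]_\alpha^\beta\ge(2+p)\,\alpha D>\alpha D .
\end{equation}
Together with Eq.~\eqref{eq:derivative}, this proves (i).

The optimal control is an extremal, with $\lambda_3=z-1$. Conversely, any extremal satisfies $C_3X=\int u\lambda_3\,d\tau<0$, so its costate can be scaled to have $C_3=-1$. Equality then holds in Eq.~\eqref{eq:weak}, which gives $X=D(T)$ and $u=u_T$. By (i) there is only one such $T$. This proves (ii).

Equation~\eqref{eq:key} implies $\sigma(\beta)>0$, so the cart moves at the long-cable end. Where $z>0$ we have $(\theta z')'<0$, so each positive lobe of $z$ contains at most one pause. Finally, $a$ is decreasing, so $z(s)\geq1$ implies $z(s-2\pi)>1$. This proves (iii).
\end{proof}

A computed profile which meets the boundary conditions is therefore certified as globally optimal once the sign of its switching function has been checked over the whole maneuver. No other switch structure needs to be tried. An initial wait is possible only when the load is lowered. For a lifted load, its counterpart is a cart which arrives before the hoist has finished.

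\section{Switching Profile Transition}\label{sec:switch}

For long maneuvers, Lemma~\ref{lem:bounded} shows that the peaks of $z$ barely exceed $1$. The pauses are then short, and they are measured by the following lemma. Given $\gamma$, let $y(s)\in[-\pi,\pi)$ be $s-\gamma$ reduced modulo $2\pi$.

\begin{lemma}\label{lem:count}
For $\kappa>0$ and $0<d<\pi$, let
\[
A_d=\{s\ge0:\ y^2+\kappa s/\alpha<d^2\},\qquad B_d=\{s\in\mathbb R:\ y^2+\kappa s^2/\alpha^2<d^2\}.
\]
Then, with absolute implied constants,
\[
|A_d|=\frac{2\alpha d^3}{3\pi\kappa}+O(d),\qquad \int_{A_d}y\,ds=O(d^2),\qquad |B_d|=\frac{\alpha d^2}{2\sqrt\kappa}+O(d).
\]
\end{lemma}

\begin{proof}
The points $s$ with a given value $y\in(-d,d)$ are spaced $2\pi$ apart. Up to an error of at most one, $\alpha(d^2-y^2)/(2\pi\kappa)$ of them lie in $A_d$ and $\alpha\sqrt{d^2-y^2}/(\pi\sqrt\kappa)$ lie in $B_d$. Integrating over $y$ gives the measures. The middle estimate follows because the first count is even in $y$, apart from its error.
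\end{proof}

Define
\[
\Delta=|\rho e^{i\phi}-1|\in[\rho-1,\rho+1],\qquad \delta_*=\Bigl(\frac{3\pi\Delta}{2\alpha}\Bigr)^{1/3}.
\]

\begin{theorem}\label{thm:cube}
For the nominal problem, as $x_f\to\infty$, the number of pauses and the minimum time satisfy
\begin{align}
N&=\Bigl(\frac{9\Delta^2\,T}{16\pi(\rho^4-1)}\Bigr)^{1/3}+O(1),\label{eq:N}\\
T-X&=\Delta\Bigl(1+\frac3{10}\delta_*^2\Bigr)+O(1/T).\label{eq:P}
\end{align}
All pauses lie in $\tau\le2\pi N+O(1)$. For $2\le k\le N$, the $k$th pause from the short-cable end has a duration $\tau_k$ with $\tau_k^2=(8\pi/\alpha)\bigl(N-k+O(1)\bigr)$.
\end{theorem}

\begin{proof}
Let $\Pi=\{s\in[0,S]:z>1\}$. It is nonempty, so $R>1$, and $\delta:=\sqrt{2\log R}\to0$ by Lemma~\ref{lem:bounded}. From $M^2=\frac{2}{\pi\theta}(1+O(\theta^{-2}))$ we obtain
\begin{equation}\label{eq:a}
a^{-2}=1+s/\alpha+O(\alpha^{-2}),\qquad d\tau/ds=1+s/\alpha+O(\alpha^{-2}).
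\end{equation}
Equation~\eqref{eq:moments} says that $\int_\Pi h_0\,d\tau=m_0$. On $\Pi$ we have $|h_0|\le1$ and $\Re(e^{-i\gamma}h_0)=a\cos y>1/R$. Hence
\begin{equation}\label{eq:squeeze}
P/R\le\Re(e^{-i\gamma}m_0)\le|m_0|\le P,\qquad |m_0|=\Delta+O(1/\alpha).
\end{equation}
On $\Pi$ we also have $|y|<\delta$ and $s=O(\alpha\delta^2+\alpha^{-1})$. Since $P$ is bounded below, this forces $1/\alpha=O(\delta^2)$. Wherever $y^2+s/\alpha=O(\delta^2)$, it follows that
\[
-2\log(a\cos y)=y^2+s/\alpha+O(\delta^4).
\]
The set $\Pi$ is where the left side is less than $\delta^2$. Thus, with $\kappa=1$,
\begin{equation}\label{eq:sandwich}
A_{\delta-C\delta^3}\subset\Pi\subset A_{\delta+C\delta^3}.
\end{equation}
Equations~\eqref{eq:a} and~\eqref{eq:squeeze} give $|\Pi|=\Delta+O(\delta^2)$, whereas Lemma~\ref{lem:count} gives $|\Pi|=\frac{2\alpha\delta^3}{3\pi}(1+O(\delta^2))+O(\delta)$. Therefore
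\begin{equation}\label{eq:delta}
\delta\asymp\alpha^{-1/3},\qquad \delta=\delta_*+O(\alpha^{-2/3}),
\end{equation}
and $\Pi$ differs from $A_\delta$ by a set of measure $O(\delta)$.

By Eq.~\eqref{eq:sandwich} and Theorem~\ref{thm:exact}(iii), there is one pause per swing up to $s=\alpha\delta^2+O(1)$ and none afterwards. In this range $\tau=s+o(1)$. So $N=\alpha\delta^2/(2\pi)+O(1)=\alpha\delta_*^2/(2\pi)+O(1)$, which is Eq.~\eqref{eq:N}. For $k\ge2$, the $k$th pause is at $s=2\pi k+O(1)$, and its squared half-width is $\delta^2-2\pi k/\alpha+O(1/\alpha)$. This gives $\tau_k$.

Next, by Lemma~\ref{lem:count},
\[
\Im(e^{-i\gamma}m_0)=\int_\Pi a\sin y\,d\tau=\int_{A_\delta}y\,ds+O(\delta^2)=O(\delta^2).
\]
The real part is positive and bounded below, so
\begin{equation}\label{eq:gamma}
\gamma=\arg m_0+O(\delta^2)\pmod{2\pi},\qquad \Re(e^{-i\gamma}m_0)=\Delta+O(1/\alpha).
\end{equation}
Finally,
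\[
P-\Re(e^{-i\gamma}m_0)=\int_\Pi(1-a\cos y)\,d\tau=\frac12\int_{A_\delta}\Bigl(y^2+\frac s\alpha\Bigr)ds+O(\delta^3).
\]
The last integral equals $\delta^2|A_\delta|-\int_0^\delta2v|A_v|\,dv=\frac35\Delta\delta_*^2+O(\delta^3)$. This proves Eq.~\eqref{eq:P}.
\end{proof}

We can now locate the waiting profiles. For integers $n\ge1$ define
\[
\phi_n=2\pi n+\arccos\frac1\rho,\qquad X_n=\frac{\rho^2+1}{2}\phi_n-\sqrt{\rho^2-1},\qquad d_n=\sqrt{\rho^2-1}\,\Bigl(\frac3{4n}\Bigr)^{1/3}.
\]

\begin{theorem}\label{thm:wait}
For the nominal problem and large $X$, let $X_n$ be the member of this sequence nearest to $X$, and put $\zeta=2(X-X_n)/(\rho^2-1)$. There is a constant $C$ such that the optimal cart waits at the short-cable end if $|\zeta|<d_n-Cn^{-2/3}$, and does not wait if $|\zeta|>d_n+Cn^{-2/3}$. In the first case the wait has duration $\zeta+d_n+O(n^{-2/3})$ in units of $1/\omega$.
\end{theorem}

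\begin{proof}
At the short-cable end, $z=R\cos\gamma$. The cart therefore waits if $|\gamma|<\delta-C\delta^3$, and it does not if $|\gamma|>\delta$. By Eq.~\eqref{eq:sandwich}, a wait has duration $\gamma+\delta+O(\delta^3)$.

By Eqs.~\eqref{eq:m} and~\eqref{eq:gamma}, $\gamma=G(\phi)+O(n^{-2/3})$ modulo $2\pi$, where $G=\arg(i-i\rho e^{i\phi})$. Since $G'=(\rho^2-\rho\cos\phi)/\Delta^2>0$ and $G$ gains $2\pi$ per period, $G$ is a diffeomorphism of the circle. At $\phi_n$ we have $G=0$, $G'=1$ and $\Delta=\sqrt{\rho^2-1}$.

By Eq.~\eqref{eq:P}, $X=\Psi(\phi)+O(n^{-2/3})$, where $\Psi=\frac12(\rho^2+1)\phi-\Delta$ and $\Psi(\phi_n)=X_n$. Because $\Delta'=\rho\sin\phi/\Delta\le1$, we have $\Psi'\ge\frac12(\rho^2-1)$, with equality at $\phi_n$.

It follows that a wait requires $\zeta=O(n^{-1/3})$. In that range $\phi-\phi_n$ and $\gamma$ both equal $\zeta+O(n^{-2/3})$, and $\delta=d_n+O(n^{-2/3})$ by Eq.~\eqref{eq:delta}. Substitution into the first paragraph completes the proof.
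\end{proof}

Waiting thus recurs with each additional swing, in a window of $X$ of asymptotic width $(\rho^2-1)^{3/2}(3/4n)^{1/3}$. As the displacement crosses the window, a peak of $z$ enters the maneuver through the short-cable end. The wait grows to the length of a full pause and then moves into the interior. This is the pattern of two successive single switches observed in~\cite{ms}.

\section{Robust Control}\label{sec:robust}

In the nominal problem, lifting is the time reverse of lowering. The robust constraint singles out the initial length and breaks this symmetry. For lowering, define
\[
\Gamma(r,\phi)=\frac{\rho\sqrt r+\bigl|1-\eta(r)+\eta(r)\rho e^{i\phi}\bigr|}{1-\eta(r)},\qquad 1<r\le\rho^2 .
\]

\begin{theorem}\label{thm:robust}
As $x_f\to\infty$, the robust time-optimal control has the following properties.
\begin{enumerate}
\item[(a)] If the load is lifted, then
\[
t_f-\frac{x_f}{U_m}\longrightarrow\sqrt{\frac{L_0}g}+\sqrt{\frac{L_f}g}.
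\]
Every pause lies within time $O(T^{1/3})$ of one of the two ends, and
\[
N\sim\Bigl(\frac{9\alpha}{32\pi}\Bigr)^{1/3}\bigl(1+\kappa_1^{-1/3}\bigr),\qquad
\kappa_1=\frac1{\rho^2}\Bigl[2\,\frac{\rho^2+1}{\rho^2-1}\Bigl(1+\frac{\cos\phi}\rho\Bigr)-1\Bigr].
\]
\item[(b)] If the load is lowered, then $\Gamma(\cdot,\phi)$ has a unique minimizer $r_*=r_*(\phi)\in(1,\rho^2)$, and
\[
T-X=\Gamma(r_*,\phi)+o(1),\qquad \Gamma(r_*,\phi)<1+\rho^2,\qquad N\asymp T^{1/2}.
\]
All but $O(T^{1/3})$ of the pauses occur at cable length $L_0r_*^2+o(1)$. If $\phi$ stays a fixed distance away from the odd multiples of $\pi$, then, with $q=\rho^4$,
\begin{equation}\label{eq:kappa2}
N\sim\frac1\pi\Bigl(\frac{2\rho\,\alpha}{(1-\eta(r_*))\sqrt{r_*\kappa_2}}\Bigr)^{1/2},\qquad
\kappa_2=\frac{q\,(r_*-1)(q^2-r_*^3)}{r_*^3\,(q-r_*^2)(q-r_*)^2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We prove the statements for $u_T$ along every sequence $T\to\infty$. It suffices to do so along subsequences. By Lemma~\ref{lem:bounded} we may assume that $e^{i\phi}$ and $c$ converge, and we use the same symbols for their limits. Then
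\[
b\to b_\infty=\ell/\sqrt r\quad\text{in } C^2,\qquad \ell=c_0+c_1\eta,\qquad |\ell|\le\sqrt r .
\]
Let $K=\{r:|\ell|=\sqrt r\}$ be the contact set.

\emph{Distribution of the pause time.} The image of the measure $\mathbf 1_{\{z>1\}}d\tau$ under $\tau\mapsto r$ has the bounded mass $P$. We may assume that it converges weakly to a measure $\nu$, whose mass is $\lim P$. On the pauses, $be^{i\alpha(r-1)}$ has real part at least $1$ and modulus at most $1+o(1)$, so it tends uniformly to $1$. Hence the pauses accumulate only on $K$, and on them $e^{i\alpha(r-1)}=\overline{b_\infty}+o(1)$. Put $\mu=r^{-1/2}\,\overline{b_\infty}\,\nu$. Passing to the limit in $\int_{\{z>1\}}h_j\,d\tau=m_j$ gives
\begin{equation}\label{eq:limit}
\int d\mu=i-i\rho e^{i\phi},\qquad \int\eta\,d\mu=i\eta(1)-i\rho e^{i\phi}\eta(\rho^2),\qquad \nu=\ell\mu=\sqrt r\,|\mu| .
\end{equation}

\emph{Pauses near a contact point.} Let $V=-\log|b_\infty|^2$, let $\bar r\in K$, and put $\bar m=\nu(\{\bar r\})/\bar r$. Let $\bar N$ be the number of pauses near $\bar r$. We claim that
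\begin{align}
\bar N/\alpha^{1/3}&\to\bigl(9\bar m^2/(32\pi\kappa)\bigr)^{1/3}&&\text{if $\bar r$ is an endpoint and }\kappa=|V'(\bar r)|>0,\label{eq:end}\\
\bar N/\alpha^{1/2}&\to\pi^{-1}\bigl(2\bar m/\sqrt\kappa\bigr)^{1/2}&&\text{if $\bar r$ is interior and }\kappa=\tfrac12V''(\bar r)>0.\label{eq:int}
\end{align}
Near $\bar r$, the function $V_T=-\log|b|^2$ converges to $V$ in $C^2$. It has a unique local minimizer $r_T\to\bar r$, which is $\bar r$ itself in the endpoint case. Put $\delta^2=(-V_T(r_T))_+$, so that $\delta\to0$. If $\delta=0$ there are no pauses near $\bar r$.

Take as local phase $s$ the function $\alpha(r-1)+\arg b$, shifted to vanish at $r_T$ and reflected at a right endpoint. Then $z=|b|\cos y$ for a suitable $\gamma$, $|ds/dr|=\alpha+O(1)$, and $|d\tau/ds|=r+o(1)$. The condition $z>1$ becomes
\[
-2\log\cos y+V_T(r)-V_T(r_T)<\delta^2 .
\]
By Taylor's theorem, the pause set lies between two of the sets $A_d$ in the endpoint case, and between two of the sets $B_d$ in the interior case, with $d=\delta(1\pm o(1))$. Its $s$-measure tends to $\bar m$. Lemma~\ref{lem:count} gives, respectively,
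\[
\frac{2\alpha\delta^3}{3\pi\kappa}\to\bar m,\qquad \frac{\alpha\delta^2}{2\sqrt\kappa}\to\bar m .
\]
Since $d^2z/ds^2=-z+O(1/\alpha)$, the function $z$ is strictly concave near each peak, so there is at most one pause per swing. Up to $O(1)$ and a factor $1+o(1)$, the number $\bar N$ is therefore $\alpha\delta^2/(2\pi\kappa)$ in the first case and $\alpha\delta/(\pi\sqrt\kappa)$ in the second. This proves the claim. In the first case the pauses extend over a time $O(\alpha\delta^2)=O(T^{1/3})$.

\emph{Lifting.} Here $r_f=1$, and solving Eq.~\eqref{eq:basis} for $r$ gives
\[
\sqrt r=\tfrac12\bigl(\sqrt{4+\Lambda\eta}+\sqrt{\Lambda\eta}\bigr).
\]
Thus $\sqrt r-|\ell|$ is a nonnegative, strictly concave function of $\eta\in[0,1]$, and $K\subset\{1,\rho^2\}$. By Eq.~\eqref{eq:limit}, $\mu$ has the atoms $i$ at $r=1$ and $-i\rho e^{i\phi}$ at $r=\rho^2$. The atoms of $\nu$ are $1$ and $\rho^2$. Hence $P\to1+\rho^2$, which is the stated penalty, and $\bar m=1$ at both ends.

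The relation $\nu=\ell\mu$ gives $\ell=-i$ at $r=1$ and $\ell=i\rho e^{-i\phi}$ at $r=\rho^2$. Since $\eta'(1)=0$ and $\eta'(\rho^2)=(\rho^2+1)/(\rho^2(\rho^2-1))$, differentiating $V=\log r-\log|\ell|^2$ yields
\[
V'(1)=1,\qquad -V'(\rho^2)=\kappa_1\ge\frac{\rho^2-\rho+2}{\rho^3(\rho+1)}>0 .
\]
Equation~\eqref{eq:end} now proves (a).

\emph{Lowering.} Here $r_f=\rho^2$. With $v=r+q/r=2r_f+\Lambda\eta$,
\[
r=\tfrac12\bigl(v-\sqrt{v^2-4q}\bigr),\qquad \frac{d^2r}{dv^2}=2q\,(v^2-4q)^{-3/2}.
\]
Regard $F=r-|\ell|^2\ge0$ as a function of $\eta$. Since $|\ell|^2$ is quadratic, $F'(0^+)=-\infty$ and $F'''<0$ on $(0,1]$. The first property forces $F(0)>0$. By the second, $F$ has at most three zeros in $(0,1]$, counted with multiplicity.

Equation~\eqref{eq:limit} gives $\int(1-\eta)\,d\mu=-i\rho e^{i\phi}\ne0$, so $F$ has an interior zero $\eta_*=\eta(r_*)$. Interior zeros have even multiplicity. Thus $\eta_*$ is exactly double, and the only other possible zero is a simple one at $\eta=1$, that is, at $r=1$. Solving Eq.~\eqref{eq:limit},
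\begin{equation}\label{eq:atoms}
\mu(\{r_*\})=\frac{-i\rho e^{i\phi}}{1-\eta_*},\qquad \mu(\{1\})=\frac{i\,(1-\eta_*+\eta_*\rho e^{i\phi})}{1-\eta_*},
\end{equation}
so that $P\to\Gamma(r_*,\phi)$.

For any other $r\in(1,\rho^2]$, replacing $r_*$ by $r$ in Eq.~\eqref{eq:atoms} defines a measure $\tilde\mu$ with the same two moments. Since $r\notin K$,
\[
\Gamma(r_*,\phi)=\int\ell\,d\mu=\int\ell\,d\tilde\mu\le\int|\ell|\,d|\tilde\mu|<\Gamma(r,\phi).
\]
Hence $r_*$ is the unique minimizer, and $\Gamma(r_*,\phi)<\Gamma(\rho^2,\phi)=1+\rho^2$. Every value of $e^{i\phi}$ is a limit along some sequence, so this holds for all $\phi$. Moreover, $\Gamma\to\infty$ uniformly as $r\to1$, so uniqueness makes $r_*$ continuous in $\phi$. The limiting phase may therefore be replaced by the actual phase in the statement.

Equation~\eqref{eq:int} applies at $r_*$ with $\bar m=\rho/(\sqrt{r_*}(1-\eta_*))>0$, and Eq.~\eqref{eq:end} allows only $O(T^{1/3})$ pauses at $r=1$. Every sequence thus has a subsequence along which $N/\sqrt T$ has a finite positive limit, which proves $N\asymp T^{1/2}$. If $e^{i\phi}\ne-1$, then $\mu(\{1\})\ne0$ and $1\in K$. In this case \ref{app:B} shows that $\frac12V''(r_*)=\kappa_2$, which gives Eq.~\eqref{eq:kappa2}.
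\end{proof}

Between the same two lengths, a sufficiently long robust lowering maneuver is therefore faster than the corresponding lifting maneuver, although it stops far more often.

\section{Comparison with Experimental Results}\label{sec:exp}

No new experiments were conducted. As an illustration, we evaluate the formulas, without their remainders, for the profiles tested in~\cite{ms}. We take $L_0=0.4$~m, $L_f=0.6$~m, $g=9.81$~m/s$^2$ and $U_m=0.1$~m/s, the last being inferred from the reported rigid-body times. Table~\ref{tab:exp} shows close agreement, although these maneuvers last only about three swings.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
$x_f$ (m) & 0.38 & 0.41 & 0.4242\\
\midrule
$t_f$ reported in~\cite{ms} (s) & 4.01 & 4.17 & 4.40\\
$t_f$ from Eq.~\eqref{eq:P} (s) & 4.01 & 4.17 & 4.43\\
\bottomrule
\end{tabular}
\caption{Reported and Predicted Maneuver Times}\label{tab:exp}
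\end{table}

For $n=3$, the leading terms of Theorem~\ref{thm:wait} give the waiting window $x_f=0.4238\pm0.0007$~m. It contains $0.4242$~m, the displacement at which the initial wait was demonstrated. The robust limits require longer maneuvers. The reported robust penalty is $0.55$~s, whereas the limiting penalty in Theorem~\ref{thm:robust}(b) is below $0.45$~s.

\section{Conclusions}

For the linear crane with synchronized constant-rate hoisting, the nominal time-optimal profile is the only extremal, and its pauses fill consecutive swings from the short-cable end. For fixed end lengths and long maneuvers, their number grows as the cube root of the displacement, and the waiting profile recurs in explicit narrowing windows. Robustness to the initial length preserves the cube-root growth for lifting. For lowering it produces square-root growth and moves almost all pauses to an intermediate cable length. The asymptotic estimates are not uniform as $L_f\to L_0$. In the robust problem the optimal control is unique, but we have not shown that every extremal is optimal.

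\appendix

\section{Properties of the Bessel Modulus}\label{app:A}

Nicholson's formula~\cite[\S13.73]{watson} states that, for $\theta>0$,
\[
M^2(\theta)=J_0^2(\theta)+Y_0^2(\theta)=\frac8{\pi^2}\int_0^\infty K_0(2\theta\sinh t)\,dt=\frac8{\pi^2}\int_0^\infty\frac{K_0(v)\,dv}{\sqrt{v^2+4\theta^2}},
\]
where $K_0>0$ is the modified Bessel function and the last form uses $v=2\theta\sinh t$. Its use for monotonicity results is classical~\cite[\S13.74]{watson}. The last form gives $(M^2)'<0$ and
\[
(\theta M^2)'=\frac8{\pi^2}\int_0^\infty\frac{v^2K_0(v)\,dv}{(v^2+4\theta^2)^{3/2}},
\]
which is positive and decreasing. Hence $2M^2+\frac32\theta(M^2)'=\frac12M^2+\frac32(\theta M^2)'$ is decreasing. Finally, the equation $v(vK_0')'=v^2K_0$ gives
\[
\theta\bigl(\theta(M^2)'\bigr)'=\frac8{\pi^2}\int_0^\infty(2\theta\sinh t)^2K_0(2\theta\sinh t)\,dt>0 .
\]
This proves Eq.~\eqref{eq:nich}.

\section{Derivation of $\kappa_2$}\label{app:B}

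Write $|\ell|^2=e_0+e_1v+e_2v^2$ with $v=r+q/r$. Here $e_2>0$, since otherwise $\ell$ would be constant and $F$ could not have a double zero. Then $r^2F$ is a quartic in $r$, whose coefficients of $r^4$, $r^3$, $r$ and $1$ are $-e_2$, $1-e_1$, $-e_1q$ and $-e_2q^2$. The product of its roots is $q^2$, and three of them are $r_*$, $r_*$ and $1$. Therefore
\[
r^2F=-e_2\,(r-r_*)^2(r-1)\bigl(r-q^2/r_*^2\bigr).
\]
Comparing the coefficients of $r^3$ and $r$ and eliminating $e_1$ gives, with the sum taken over the four roots $r_j$,
\[
\frac1{e_2}=\sum_j\Bigl(r_j-\frac q{r_j}\Bigr)=\frac{(q-r_*^2)(q-r_*)^2}{q\,r_*^2}.
\]
Since $V=-\log(1-F/r)$,
\[
\tfrac12V''(r_*)=\frac{e_2\,(r_*-1)\bigl(q^2/r_*^2-r_*\bigr)}{r_*^3}=\kappa_2 .
\]

\end{document}
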